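# Calibrated Inference after Model Averaging for Time-Varying Vector Autoregressions

Claude

*Autonomous unpublished manuscript*

SUMMARY

In parametric models, the distribution of a model averaging estimator cannot in general be estimated uniformly. This paper shows that time variation removes the obstacle when errors are counted across dates. The setting is a stable Gaussian vector autoregression of fixed dimension and bounded lag order, whose parameter path lies in a known class with two bounded derivatives. Consider a period of $NT^{4/5}$ dates with $N\to\infty$, a Lipschitz loss, and a prespecified library of at most $\exp(N^{1/2-\epsilon})$ estimators, each an arbitrary function of the full sample. We prove that a single estimated path can replace the true one in evaluating all their time-averaged losses, with error of order $T^{-2/5}(\log N)^{-3/5}$. Bands on any larger scale can therefore be calibrated simultaneously and uniformly: they cover the target at a prescribed fraction of dates, with asymptotically oracle critical values. Neither the rate nor the exponent $1/2$ can be improved. For time-varying model averaging with bandwidth $l$, calibration over the whole sample is possible for any weights if $Tl^5/\log^6T\to0$. For the intercept it is impossible if this ratio diverges. The calibrating path comes from a minimax argument, and no efficient algorithm is claimed.

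KEY WORDS: Average coverage; Minimax rate; Post-averaging inference; Time-varying weight

JEL Classification codes: C14, C32, C52.

# 1 Introduction

Time-varying vector autoregressive (VAR) models are used to trace how impulse responses and policy multipliers evolve. Their specification is uncertain, and the best specification may itself change. Sun, Chen & Gao (2025) address this with time-varying model averaging (TVMA), which combines local linear VAR estimators using weights chosen at each date. They study optimality under quadratic loss, and asymptotic normality under a fixed data generating process for which one candidate is correct.

A limit at a fixed process gives no uniform guarantee for a band around the estimated path. Small lag coefficients make the weights random and the estimator biased. In linear regression, the resulting distribution cannot be estimated uniformly consistently, after either averaging (Pötscher, 2006) or selection (Leeb & Pötscher, 2008). Time variation brings two further difficulties. First, the usual bandwidth $l\asymp T^{-1/5}$ leaves a smoothing bias as large as the standard error. Second, researchers try many bandwidths, penalties and candidate sets on the same data before reporting one.

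This paper treats these difficulties together. A long period contains many nearly independent local estimation problems. Although the error at one date cannot be learned, we show that the distribution of the realized errors across dates can be, however the estimator was constructed.

Our contributions relate to earlier work as follows.

(i). We obtain uniformly valid bands with oracle critical values around arbitrary estimators. Coverage across a curve goes back to Wahba (1983) and Nychka (1988). Hall & Horowitz (2013) give bootstrap bands that cover at most points, and Cai, Low & Ma (2014) give bands of rate-adaptive width. Armstrong, Kolesár & Plagborg-Møller (2022) control average coverage for specified shrinkage estimators through moments of their biases. These constructions use the form of the estimator. We need only measurability, and we do not split the sample.

(ii). We determine, to the exact exponent, how large a specification search can be accounted for. Risk estimation in the manner of Stein (1981) and Bellec & Zhang (2021) requires quadratic loss and differentiable estimators. The closest result we know for unrestricted procedures is Ordentlich (2013), who matches the better of two arbitrary denoisers on a binary symmetric channel. Over the whole sample, we can calibrate $\exp(T^{1/10-\epsilon})$ procedures at once and select the best. With $\exp(CT^{1/10})$ procedures, both tasks can be impossible.

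(iii). We find the exact resolution at which realized errors can be evaluated. For the $L_1$ norm of a twice differentiable signal in white noise, Lepski, Nemirovski & Spokoiny (1999) attain the rate $(T\log T)^{-2/5}$. Han, Jiao & Mukherjee (2020) prove it optimal over larger Besov classes and leave a gap for Hölder classes. We borrow polynomial approximation and moment matching from these papers and from Cai & Low (2011). Our functionals, however, are numerous and depend arbitrarily on the data used to estimate them.

Section 2 sets out the framework. Section 3 gives the positive results, Section 4 gives the lower bounds, and Section 5 concludes. Limits are taken as $T\to\infty$. The proofs are in Appendices A, B and C.

# 2 Inference after time-varying model averaging

## 2.1 Model framework

We observe $Y=(y_1,\dots,y_T)$ from the $K$-dimensional model

$$y_t=a(\tau_t)+\sum_{j=1}^S A_j(\tau_t)y_{t-j}+e_t,\qquad \tau_t=t/T. \tag{2.1}$$

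Here $K$ and $S$ are fixed, $y_t=0$ for $t\le0$, and the $e_t\sim N(0,\Sigma(\tau_t))$ are independent. Write $A=(a,A_1,\dots,A_S)$, $\vartheta=(A,\Sigma)$ and $\vartheta_t=\vartheta(\tau_t)$.

Let $\mathcal K$ be a compact set of values $(A,\Sigma)$ for which the VAR is stable and $\Sigma$ is positive definite. We assume that it contains a neighbourhood of the white noise value $(0,I_K)$. The target is $\theta_t=g(\vartheta_t)$, where $g:\mathcal K\to\mathbb R$ is Lipschitz. Coefficients and impulse responses at a fixed horizon are examples.

The leading estimator is

$$\widehat A(\tau_t,\widehat{\mathbf w}_t)=\sum_{s=1}^S\widehat w_t^{(s)}\widehat A^{(s)}(\tau_t). \tag{2.2}$$

In (2.2), $\widehat A^{(s)}$ is the local linear estimator of the VAR($s$) with intercept, padded with zeros. Its bandwidth is $l$, with $l\to0$ and $Tl\to\infty$. Its kernel is a symmetric density supported on $[-1,1]$ and Lipschitz there. The weights are nonnegative and sum to one. Sun et al. (2025) choose them by a penalized local criterion, but here they may be any functions of $Y$.

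## 2.2 Calibration

Let $J\subset\{1,\dots,T\}$ be a nonrandom interval of dates, and write $\operatorname{av}_t=|J|^{-1}\sum_{t\in J}$. A *library* consists of $M$ procedures. Procedure $i$ returns estimates $\widehat\theta_{it}$ and scales $\widehat s_{it}>0$ for $t\in J$, all measurable functions of $Y$. Its realized error distribution and oracle critical value are

$$F_i(x;\vartheta)=\operatorname{av}_t1\{(\widehat\theta_{it}-\theta_t)/\widehat s_{it}\le x\},$$

$$c_i(p;\vartheta)=\min\big\{c\ge0:\operatorname{av}_t1\{|\widehat\theta_{it}-\theta_t|\le c\,\widehat s_{it}\}\ge p\big\}.$$

Thus $c_i(p;\vartheta)$ is the smallest critical value with which someone who knew the true path could cover a fraction $p$ of the dates.

Fix $\alpha\in(0,1)$. Statistics $\widehat c_1,\dots,\widehat c_M$ are *calibrated* over a class $\Theta$ if, for some $\delta_T\to0$,

$$\inf_{\vartheta\in\Theta}\mathbb P_\vartheta\big\{c_i(1-\alpha;\vartheta)\le\widehat c_i\le c_i(1-\alpha+\delta_T;\vartheta)+\delta_T\ \text{ for all } i\big\}\to1. \tag{2.3}$$

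The first inequality says that each band $\widehat\theta_{it}\pm\widehat c_i\widehat s_{it}$ covers the target at a fraction at least $1-\alpha$ of the dates in the realized sample. The second says that it is asymptotically no wider than necessary. Neither asserts coverage at a particular date.

# 3 Asymptotic properties

## 3.1 A surrogate for the true path

Define

$$N=|J|\,T^{-4/5},\qquad \rho=T^{-2/5}(\log N)^{-3/5}.$$

**Condition (C.1).** *The path belongs to the class $\Theta$ of twice continuously differentiable maps $[0,1]\to\mathcal K$ whose first two derivatives are bounded by $L>0$. Both $\mathcal K$ and $L$ are known.*

**Condition (C.2).** *$N\to\infty$.*

**Condition (C.3).** *$\log M\le N^{1/2-\epsilon}$ for some fixed $\epsilon\in(0,1/2)$.*

**Remark 1.** *Condition (C.1) does not separate nonzero coefficients from zero, and the true lag order may change over time. Condition (C.2) admits any period that is long relative to the usual smoothing window, even a vanishing fraction of the sample.*

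A *criterion* is a function

$$\Lambda(Y,\vartheta)=\operatorname{av}_t\ell_t(Y,\vartheta_t),\qquad |\ell_t(Y,v)-\ell_t(Y,v')|\le\|v-v'\|,$$

with arbitrary measurable dependence on $Y$. Up to a constant factor, the realized mean absolute error of any estimator is a criterion. Below, $c$ and $C$ are positive constants depending only on $K,S,\mathcal K,L,g,\epsilon$ and $\alpha$.

**Theorem 1.** *Let Conditions (C.1)–(C.3) hold in model (2.1). For all large $T$ and any criteria $\Lambda_1,\dots,\Lambda_M$, there is a $\Theta$-valued estimator $\widetilde\vartheta$ such that*

$$\sup_{\vartheta\in\Theta}\mathbb E_\vartheta\max_{i\le M}\big|\Lambda_i(Y,\widetilde\vartheta)-\Lambda_i(Y,\vartheta)\big|\le C\rho. \tag{3.1}$$

The rate $\rho$ is smaller than the minimax rate $T^{-2/5}$ for estimating the path. The surrogate $\widetilde\vartheta$ therefore evaluates every estimator in the library more precisely than any estimator can recover the path in the worst case.

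**Corollary 1.** *Under the conditions of Theorem 1, let $\mathcal L_i=\operatorname{av}_t|\widehat\theta_{it}-\theta_t|$. There is a data-driven index $\widehat\imath$ with*

$$\sup_{\vartheta\in\Theta}\mathbb E_\vartheta\big(\mathcal L_{\widehat\imath}-\min_i\mathcal L_i\big)\le C\rho.$$

*Hence $\mathcal L_{\widehat\imath}/\min_i\mathcal L_i\xrightarrow{p}1$ along any sequence of paths for which $\min_i\mathcal L_i/\rho\xrightarrow{p}\infty$.*

This is asymptotic optimality under absolute loss, with no restriction on the form of the candidates. They may already involve estimated weights, pretests or bandwidths that vary by date.

## 3.2 Error distributions and calibrated bands

**Condition (C.4).** *$\widehat s_{it}\ge r$ for all $i$ and $t$, where $r$ is nonrandom and $r/\rho\to\infty$.*

Let $d_{\mathrm L}$ be the Lévy distance, and put $\delta=\{(\rho/r)^{1/2}+N^{-1}\}^{1/2}$.

**Theorem 2.** *Let Conditions (C.1)–(C.4) hold in model (2.1). For all large $T$ and any library, there is a $\Theta$-valued estimator $\widetilde\vartheta$ such that*

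$$\sup_{\vartheta\in\Theta}\mathbb E_\vartheta\max_{i\le M}d_{\mathrm L}\big(F_i(\cdot;\widetilde\vartheta),F_i(\cdot;\vartheta)\big)\le C\delta^2. \tag{3.2}$$

*The critical values $\widehat c_i=c_i(1-\alpha+2\delta;\widetilde\vartheta)+\delta$ are calibrated, with $\delta_T=4\delta$.*

Because (2.3) holds for all $i$ at once, a researcher may inspect every band and then report any of them. In particular, with probability tending to one uniformly, the band with the smallest mean half-width retains its coverage, and that half-width is at most

$$\min_i\,\{c_i(1-\alpha+4\delta;\vartheta)+4\delta\}\operatorname{av}_t\widehat s_{it}.$$

**Corollary 2.** *Let Conditions (C.1) and (C.2) hold. Let $\theta_t$ be an entry of $A(\tau_t)$, estimated by (2.2) with any weights, and let $\widehat s_t\ge c(Tl)^{-1/2}$. If*

$$Tl^5/\log^6N\to0,$$

*then a calibrated critical value exists.*

For this notion of coverage, Corollary 2 replaces the undersmoothing condition $Tl^5\to0$. It includes $l\asymp T^{-1/5}$ and every value of the TVMA penalty. Smoothing bias, omitted-lag bias and the randomness of the weights are all accounted for.

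**Remark 2.** *The surrogate depends on the library, so the procedures must be specified as algorithms before the data are seen. It is derived from a minimax problem on a very large finite subset of $\Theta$. At $l\asymp T^{-1/5}$ the bound (3.2) decreases only logarithmically. The results describe what is statistically possible, and they do not supply a practical algorithm.*

# 4 Limits of calibration

In this section $\theta_t$ is the first entry of the intercept.

## 4.1 Resolution and bandwidth

**Theorem 3.** *Let Conditions (C.1) and (C.2) hold.*

*(a) For all large $T$ there is a criterion $\Lambda$ such that every statistic $\widehat\Lambda$ satisfies $\sup_{\vartheta\in\Theta}\mathbb E_\vartheta|\widehat\Lambda-\Lambda|\ge c\rho$.*

*(b) Let $J=\{S+1,\dots,T\}$, let $\widehat\theta_t$ come from (2.2) with any weights, and let $\widehat s_t=(Tl)^{-1/2}$. Suppose that $Tl^5/\log^6T\to\infty$. If $\inf_{\vartheta\in\Theta}\mathbb P_\vartheta\{\widehat c\ge c(1-\alpha;\vartheta)\}\to1$, then along some sequence of paths in $\Theta$,*

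$$\frac{\widehat c}{1+c(1-\alpha/2;\vartheta)}\xrightarrow{p}\infty.$$

Part (a) shows that Theorem 1 is sharp already for $M=1$. A library of size $\exp(N^{1/2-\epsilon})$ therefore costs only a constant factor. Part (b) and Corollary 2 place the bandwidth boundary for TVMA at $T^{-1/5}(\log T)^{6/5}$.

**Remark 3.** *Condition (C.2) cannot be dropped. Suppose $N$ is bounded. Compare white noise with a path whose intercept equals $cT^{-2/5}$ on $J$ and vanishes beyond distance $T^{4/5}$ from $J$. Their Kullback–Leibler divergence is bounded, so they cannot be distinguished consistently. Even the zero estimator with scale $T^{-2/5}$ then has no calibrated critical value.*

## 4.2 Size of the library

**Theorem 4.** *Let Conditions (C.1) and (C.2) hold. There is a constant $C_*$ and, for all large $T$, a library with $\log M\le C_*N^{1/2}$ and $\widehat s_{it}=T^{-2/5}$ that has the following properties.*

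*(a) For every estimator $(\widetilde\theta_t)$, there is a $\vartheta\in\Theta$ under which, with probability at least $9/10$,*

$$\min_i\operatorname{av}_t|\widehat\theta_{it}-\theta_t|=0\qquad\text{and}\qquad\operatorname{av}_t|\widetilde\theta_t-\theta_t|\ge cT^{-2/5}.$$

*(b) If $\alpha\le1/5$, no calibrated critical values exist.*

On the event in (a), a surrogate attributes an error of order $T^{-2/5}$ to a procedure that makes no error. The conclusions of Theorem 1, Corollary 1 and Theorem 2 thus all fail, so the exponent $1/2$ in Condition (C.3) is exact.

# 5 Conclusion

In a smoothly time-varying Gaussian VAR, uniformly valid inference after model averaging is possible once coverage is measured across dates. It requires no restriction on the weights and no undersmoothing, and it survives a search over a large prespecified library. We have located the boundaries in the resolution, the bandwidth and the size of the library. Efficient computation for structured libraries, unknown innovation distributions and a growing lag order remain open.

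# Appendix A: Preliminary lemmas

Put

$$n=\log N,\qquad m_0=T^{4/5}n^{1/5},\qquad b=(m_0/T)^2.$$

Then $b=n\rho$ and $m_0b^2=n$. The symbol $\omega$ denotes any nonrandom quantity that is $O(n^{-k})$ for every $k$, such as a negative power of $N$ or $T$. All bounds hold for large $T$, uniformly over paths, priors and libraries.

## A.1 Second moments

Let $x_t=(y_t',1,y_{t-1}',\dots,y_{t-S}')'$. For $v\in\mathcal K$, let $\gamma(v)\in\mathbb R^q$ be $\operatorname{vec}\mathbb E\,x_tx_t'$ in the stationary VAR with parameter $v$. This map is smooth. The moment matrix is positive definite, and the regression formulas recover $v$ from it smoothly. Hence $\gamma$ is bi-Lipschitz on $\mathcal K$, and $\tau\mapsto\gamma(\vartheta(\tau))$ has a bounded second derivative. Write $\gamma_t=\gamma(\vartheta_t)$.

Let $I$ be an interval with an even number of dates, and let $t$ be within distance $|I|$ of it. Average $\operatorname{vec}x_sx_s'$ over each half of $I$, and draw the line through these averages at the midpoints of the halves. Let $\widehat\gamma_t(I)$ be its value at $t$. This is a weighted sum that reproduces linear trends, with weights bounded by $C/|I|$.

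**Lemma 1.** *(a) The means $\mathbb Ey_t$ are bounded, and the eigenvalues of $\operatorname{Var}(Y)$ lie in $[c,C]$.*

*(b) We have $\|\mathbb E\widehat\gamma_t(I)-\gamma_t\|\le C\{(|I|/T)^2+1/|I|\}$. For $z>0$,*

$$\mathbb P\big\{\|\widehat\gamma_t(I)-\mathbb E\widehat\gamma_t(I)\|>C\big(\sqrt{z/|I|}+z/|I|\big)\big\}\le Ce^{-z}.$$

*(c) If $\xi$ collects at most $2S$ of the vectors $y_1,\dots,y_T$, then*

$$\sum_{s=1}^T\|\mathbb E(x_sx_s'\mid\xi)-\mathbb E\,x_sx_s'\|\le C(1+\|\xi\|^2).$$

*Proof.* By compactness there is a $k$ such that the $k$th power of every companion matrix from $\mathcal K$ has norm at most $1/4$. Consecutive companion matrices differ by $O(1/T)$. A product of $j$ consecutive ones therefore has norm at most $C\varsigma^j$ for some $\varsigma<1$. By telescoping, it differs from the $j$th power of the latest one by at most $Cj^2\varsigma^j/T$. The moving average representation now gives bounded means and

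$$\|\operatorname{Cov}(y_s,y_t)\|\le C\varsigma^{|s-t|},\qquad \|\operatorname{vec}\mathbb E\,x_sx_s'-\gamma_s\|\le C(T^{-1}+\varsigma^s).$$

The precision matrix of $Y$ is banded with bounded entries. This proves (a), and Taylor's formula gives the bias in (b).

Each centred coordinate of $\widehat\gamma_t(I)$ is a linear form plus a centred quadratic form in a standard normal vector. The linear form has variance $O(1/|I|)$. The matrix of the quadratic form has operator norm and squared Frobenius norm $O(1/|I|)$. Diagonalizing it and applying Bernstein's inequality for weighted $\chi^2$ sums gives the tail bound.

Finally, $\operatorname{Var}(\xi)^{-1}$ is bounded by (a). The Gaussian conditioning formulas bound the $s$th term in (c) by $C\varsigma^{d(s)}(1+\|\xi\|^2)$, where $d(s)$ is the distance from $s$ to the dates in $\xi$. ∎

## A.2 Blocks

Fix a large integer $D$ and put $m=\lfloor m_0/D\rfloor$. Cut $J$ into consecutive blocks of $m$ dates. Discard the first $D$ blocks, the last complete block and any remainder; these form a fraction $\omega$ of $J$. Divide the other blocks into $D+1$ classes by their index modulo $D+1$.

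Fix one class, with blocks $B_1,\dots,B_{N_1}$, where $N_1\asymp Nn^{-1/5}$. We use the following notation:

- $X_j$ denotes the observations in $B_j$, and $V$ denotes all observations outside the blocks of the class.
- $B_j^+$ is $B_j$ together with the next $S$ dates.
- $\xi_j$ collects the $S$ observations on each side of $B_j$.

The density of $Y$ is proportional to $\exp\{\sum_tx_t'\Xi(\vartheta_t)x_t\}$, where $\Xi=-\frac12(I_K,-A)'\Sigma^{-1}(I_K,-A)$. Given $V$, the $X_j$ are therefore independent. Their laws $P_{j,\vartheta}$ depend on $V$ only through $\xi_j$.

Choose an interval $I_j$ of even length in $[m_0/2,\,Dm-S]$ that ends just before $B_j$. Then $\widehat\gamma_t(I_j)$ is a function of $V$. Define

$$\mathcal G_j=\Big\{\vartheta\in\Theta:\max_{t\in B_j^+}\|\widehat\gamma_t(I_j)-\gamma(\vartheta_t)\|\le C_1b\Big\}$$

if $\|\xi_j\|^2\le T^{1/10}$, and let $\mathcal G_j$ be empty otherwise. The centred estimator is affine in $t$, so its norm is largest at an endpoint of $B_j^+$. Lemma 1 with $z=n$ and the Gaussian tail of $\xi_j$ give, for some $C_1$ independent of $D$,

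$$\mathbb P_\vartheta(\vartheta\notin\mathcal G_j)\le C/N. \tag{A.1}$$

For the rest of this appendix, fix $V$, $j$ and some $\vartheta^0\in\mathcal G_j$. Write $P_\vartheta=P_{j,\vartheta}$, $Q=P_{\vartheta^0}$ and $Z_\vartheta=dP_\vartheta/dQ$. For an array $\beta=(\beta_t)_{t\in B_j^+}$ of symmetric matrices, set

$$|\beta|=\max_t\|\beta_t\|,\qquad U(\beta)=\sum_{t\in B_j^+}x_t'\beta_tx_t,\qquad\langle\beta,\beta'\rangle=\operatorname{Cov}_Q\{U(\beta),U(\beta')\}.$$

Identifying arrays whose difference has norm $\|\beta\|=\langle\beta,\beta\rangle^{1/2}$ equal to zero gives a Euclidean space. Let $h_\vartheta=(\Xi(\vartheta_t)-\Xi(\vartheta^0_t))_{t\in B_j^+}$.

**Lemma 2.** *We have $\|\beta\|^2\le Cm|\beta|^2$. There is a constant $C_2$, independent of $D$, such that the following hold with $R^2=C_2n/D$, for all $\vartheta,\vartheta'\in\mathcal G_j$:*

$$\|h_\vartheta\|\le R,\qquad \mathbb E_QZ_\vartheta^3\le2e^{3R^2},\qquad\mathbb E_QZ_\vartheta^{-1}\le2e^{R^2}, \tag{A.2}$$

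$$\mathbb E_QZ_\vartheta Z_{\vartheta'}=e^{\langle h_\vartheta,h_{\vartheta'}\rangle}\{1+O(T^{-1/3})\}, \tag{A.3}$$

$$\mathbb E_{P_\vartheta}U(\beta)-\mathbb E_QU(\beta)=\langle\beta,h_\vartheta\rangle+O(m|\beta|b^2). \tag{A.4}$$

*Proof.* By Lemma 1, $Q$ is Gaussian, its covariance has bounded operator norm, and $\sum_{t\in B_j^+}\|\mathbb E_Qx_t\|^2\le Cm$. So $U(\beta)=\zeta'G\zeta+f'\zeta+f_0$ for a standard normal $\zeta\in\mathbb R^{Km}$. Here $G,f,f_0$ are linear in $\beta$, with $\|G\|_{\rm op}\le C|\beta|$ and $\|f\|\le C\sqrt m|\beta|$. For $|\beta|\le c$,

$$\Psi(\beta):=\log\mathbb E_Qe^{U(\beta)}=f_0-\tfrac12\log\det(I-2G)+\tfrac12f'(I-2G)^{-1}f.$$

On this set, the second and third derivatives of $\Psi$ are bounded by $Cm$ as multilinear forms for the norm $|\cdot|$. Also $\Psi''(0)=\langle\cdot,\cdot\rangle$, which gives the first claim.

Since $\gamma$ is bi-Lipschitz, $|h_\vartheta|\le Cb$. Hence $\|h_\vartheta\|^2\le Cmb^2\le C_2n/D$. Furthermore,

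$$Z_\vartheta=e^{U(h_\vartheta)-\Psi(h_\vartheta)},\qquad\mathbb E_{P_\vartheta}U(\beta)=\Psi'(h_\vartheta)\beta.$$

The logarithms of the three expectations in (A.2) and (A.3) are $\Psi(3h_\vartheta)-3\Psi(h_\vartheta)$, $\Psi(-h_\vartheta)+\Psi(h_\vartheta)$ and $\Psi(h_\vartheta+h_{\vartheta'})-\Psi(h_\vartheta)-\Psi(h_{\vartheta'})$. Expanding these and $\Psi'$ at zero proves the claims, because $mb^3\le T^{-1/3}$. ∎

## A.3 An interpolation inequality

For a measure $\nu$ on paths, write $\nu P=\int P_\vartheta\,\nu(d\vartheta)$. Norms of measures are total variation norms. Let $\varphi_{t,u}(\vartheta)=\exp(\mathrm i\,u'\gamma_t)$. The next lemma says that a signed mixture which is nearly invisible in one block stays nearly invisible after multiplication by $\varphi_{t,u}$.

**Lemma 3.** *Let $0<\eta<1/12$, and take $D$ so large that $e^{3R^2}\le N^{\eta/2}$. There is a $\kappa>0$ such that, for $t\in B_j$, $\|u\|\le\kappa/\rho$ and every finitely supported signed measure $\nu$ on $\mathcal G_j$,*

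$$\|(\varphi_{t,u}\nu)P\|\le N^\eta\|\nu P\|^{1/8}\|\nu\|^{7/8}+\omega\|\nu\|.$$

*Proof. Step 1: a polynomial approximation.* Let $k^*=\lceil(\log n)^2\rceil$. For $0\le k\le k^*$, choose an interval $I^{(k)}\subset B_j$ that contains $t$ and has $2\lfloor m2^{-k-1}\rfloor$ dates. Let $\beta^{(k)}$ be the array of weights for which $U(\beta^{(k)})=u'\widehat\gamma_t(I^{(k)})$, so that $|\beta^{(k)}|\le C\|u\|2^k/m$. Write $\gamma_t^0=\gamma(\vartheta_t^0)$. By (A.4) and Lemma 1(b, c), on $\mathcal G_j$,

$$|\langle\beta^{(k)},h_\vartheta\rangle-u'(\gamma_t-\gamma_t^0)|\le C\|u\|\big(b4^{-k}+2^kT^{1/10}/m+2^kb^2\big)\le C\kappa n4^{-k}. \tag{A.5}$$

The last step uses $8^{k^*}=T^{o(1)}$ and $\|u\|b\le\kappa n$.

Put $\beta_k=\beta^{(k)}-\beta^{(k-1)}$, with $\beta^{(-1)}=0$. Since also $|u'(\gamma_t-\gamma_t^0)|\le C\kappa n$, there is a $C_3$, depending on $D$ but not on $\kappa$, with

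$$|\langle\beta_k,h_\vartheta\rangle|\le C_3\kappa n4^{-k},\qquad\|\beta_k\|\le C_3\kappa\sqrt n\,2^k.$$

Set $s_k=e^2C_3\kappa n4^{-k}$ and $d_k=\lceil s_k+\sqrt n\rceil$, and define

$$p(h)=\prod_{k=0}^{k^*}\sum_{d=0}^{d_k}\frac{(\mathrm i\langle\beta_k,h\rangle)^d}{d!}.$$

At $h=h_\vartheta$, Taylor's formula puts the $k$th factor within $e^{-\sqrt n}$ of $e^{\mathrm i\langle\beta_k,h\rangle}$. Together with (A.5) for $k=k^*$, this gives

$$|\varphi_{t,u}(\vartheta)-e^{\mathrm iu'\gamma_t^0}p(h_\vartheta)|\le\omega,\qquad|p(h_\vartheta)|\le2\qquad\text{on }\mathcal G_j. \tag{A.6}$$

Write $p(h)=\sum_d\langle p_d,h^{\otimes d}\rangle$ with symmetric complex tensors $p_d$, and let $\|p\|_*=\sum_d\|p_d\|\sqrt{2^dd!}$. For small $\kappa$ the degree of $p$ is at most $n$, so $d!\le n^d$ in this sum. Also $\sqrt{2n}\|\beta_k\|\le8^ks_k$. Hence, for small $\kappa$,

$$\|p\|_*\le\prod_k\sum_{d\le d_k}\frac{(8^ks_k)^d}{d!}\le\prod_k8^{kd_k}e^{s_k}\le e^{C\kappa n+o(n)}\le N^\eta. \tag{A.7}$$

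*Step 2: moments.* By homogeneity, assume $\|\nu\|=1$. Put $H=\int Z_\vartheta\,d\nu$ and $\mu_k=\int h_\vartheta^{\otimes k}d\nu$. Then $\mathbb E_Q|H|=\|\nu P\|$, and $\mathbb E_QH^2\le(\mathbb E_Q|H|)^{1/2}(\mathbb E_Q|H|^3)^{1/2}$. By (A.2) and (A.3),

$$\Phi^2:=\sum_{k\ge0}\frac{\|\mu_k\|^2}{k!}=\iint e^{\langle h_\vartheta,h_{\vartheta'}\rangle}d\nu\,d\nu\le Ce^{2R^2}\big(\|\nu P\|^{1/2}+T^{-1/3}\big).$$

Let $\mu_k'=\int p(h_\vartheta)h_\vartheta^{\otimes k}d\nu$. It is the sum over $d$ of the contractions of $p_d$ with $\mu_{k+d}$. Using $(k+d)!\le2^{k+d}k!\,d!$ for the first bound below and (A.6) for the second,

$$\|\mu_k'\|\le\sqrt{2^kk!}\,\|p\|_*\Phi,\qquad\|\mu_k'\|\le2R^k.$$

Multiplying these bounds and applying the Cauchy–Schwarz inequality gives

$$\sum_k\frac{\|\mu_k'\|^2}{k!}\le2\|p\|_*\Phi\sum_k\frac{(\sqrt2R)^k}{\sqrt{k!}}\le3\|p\|_*\Phi\,e^{2R^2}.$$

By (A.3) again, and by (A.7),

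$$\|(p\nu)P\|^2\le\mathbb E_Q\Big|\int p(h_\vartheta)Z_\vartheta\,d\nu\Big|^2\le CN^{3\eta/2}\big(\|\nu P\|^{1/4}+T^{-1/6}\big).$$

Take square roots, note that $N^\eta T^{-1/12}=\omega$, and apply (A.6). ∎

# Appendix B: Proofs for Section 3

In Propositions 1 and 2, $\vartheta$ is drawn from an arbitrary finitely supported prior on $\Theta$. The central fact is that a short message about $(\vartheta,Y)$ barely changes the posterior at a typical date.

Step 1 below resembles the square-root bound on the total influence of a monotone Boolean function (O'Donnell, 2014). Step 2 uses the conditioning argument of Montanari (2008) and Raghavendra & Tan (2012). Those two papers, like Barbier & Panchenko (2022), obtain decorrelation after adding side information. Step 1 allows us to remove the side information again.

**Proposition 1.** *Let $\iota=\iota(\vartheta,Y)$ take values in $\{1,\dots,M\}$, where $M$ satisfies Condition (C.3). There is a $\kappa>0$, not depending on $\iota$ or the prior, such that for $\|u\|\le\kappa/\rho$,*

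$$\operatorname{av}_t\mathbb E\big|\mathbb E(\varphi_{t,u}\mid Y,\iota)-\mathbb E(\varphi_{t,u}\mid Y)\big|\le\omega. \tag{B.1}$$

*Proof. Step 1: $\iota$ depends only on $\vartheta$.* Take $\eta=\epsilon/64$ in Lemma 3, and fix a class of blocks. For each $j$, let $\vartheta^0$ be the first support point of the prior that lies in $\mathcal G_j$. If there is none, use a fixed support point. Let $Y^{(j)}$ be $Y$ with $X_j$ replaced by a fresh draw from $Q_j=P_{j,\vartheta^0}$. This draw uses $V$ but not $\vartheta$.

Let $\pi(y)$ be the vector of posterior probabilities of $\iota$ given $Y=y$. Let $\iota'$ equal $\iota$ with probability $1/2$, and be uniform on $\{1,\dots,M\}$ otherwise. Its posterior is $\pi'=(\pi+1/M)/2$. The logarithmic loss $\lambda(y)=-\log\pi'_{\iota'}(y)$ lies in $[0,\log2M]$. Given $Y$, the variables $\iota'$ and $Y^{(j)}$ are independent. Pinsker's inequality therefore yields

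$$\mathbb E\lambda(Y^{(j)})-\mathbb E\lambda(Y)=\mathbb E\,\mathrm{KL}\big(\pi'(Y)\,\|\,\pi'(Y^{(j)})\big)\ge\tfrac18\mathbb E\|\pi(Y)-\pi(Y^{(j)})\|_1^2. \tag{B.2}$$

Let $\chi_j=1\{\vartheta\in\mathcal G_j\}$ and $Z_j=(dP_{j,\vartheta}/dQ_j)(X_j)$. A change of measure gives

$$\mathbb E\,\chi_j\lambda(Y^{(j)})=\mathbb E\,\chi_jZ_j^{-1}\lambda(Y).$$

Given $(\vartheta,V)$, the variables $\chi_j(Z_j^{-1}-1)$ are independent and centred. Their variances are at most $2e^{R^2}$ by (A.2). With (A.1), the sum over $j$ of the left side of (B.2) is thus at most

$$\log(2M)\Big\{\frac{CN_1}{N}+\mathbb E\Big|\sum_j\chi_j(Z_j^{-1}-1)\Big|\Big\}\le C\log(2M)\sqrt{N_1e^{R^2}}.$$

By Condition (C.3),

$$N_1^{-1}\sum_j\mathbb E\|\pi(Y)-\pi(Y^{(j)})\|_1^2\le N^{-\epsilon/2}. \tag{B.3}$$

Let $Y_{-j}$ be the observations outside $B_j$, and let $\Pi$ be the posterior of $\vartheta$ given $Y_{-j}$. The vector $\bar\pi=\mathbb E\{\pi(Y^{(j)})\mid Y\}$ is a function of $Y_{-j}$. Define

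$$\Delta_j=\mathbb E(\|\pi(Y)-\bar\pi\|_1\mid Y_{-j})+2\Pi(\mathcal G_j^c).$$

By (A.1), (B.3) and Jensen's inequality, $N_1^{-1}\sum_j\mathbb E\Delta_j\le CN^{-\epsilon/4}$.

Consider the signed measures $\sigma_i=(1\{\iota=i\}-\bar\pi_i)\Pi$, and let $\nu_i$ be their restrictions to $\mathcal G_j$. Then

$$\sum_i\|\nu_i\|\le2,\qquad\sum_i\|\sigma_i-\nu_i\|\le2\Pi(\mathcal G_j^c).$$

For bounded $f(\vartheta)$, Bayes' formula gives

$$\|(f\sigma_i)P\|=\mathbb E\Big[\big|\mathbb E\{f\cdot(1\{\iota=i\}-\bar\pi_i)\mid Y\}\big|\;\Big|\;Y_{-j}\Big].$$

Taking $f=1$ shows that $\sum_i\|\nu_iP\|\le\Delta_j$. Now take $f=\varphi=\varphi_{t,u}$ with $t\in B_j$. Replacing $\bar\pi_i$ by $\pi_i(Y)$ and summing over $i$ gives

$$\mathbb E\big[|\mathbb E(\varphi\mid Y,\iota)-\mathbb E(\varphi\mid Y)|\;\big|\;Y_{-j}\big]\le\Delta_j+\sum_i\|(\varphi\nu_i)P\|\le\Delta_j+2N^\eta\Delta_j^{1/8}+\omega.$$

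The last inequality uses Lemma 3 and Hölder's inequality. Take expectations and average over dates, blocks and classes. The result is at most $CN^{\eta-\epsilon/32}+\omega=\omega$. The discarded dates contribute a further $\omega$.

*Step 2: general $\iota$.* Fix $u$. Let $\phi_t$ be $\varphi_{t,u}$ rounded to the nearest $\lceil N\rceil$th root of unity, which changes it by $O(1/N)$. Draw $k_0=\lceil N^{1/2-\epsilon/2}\rceil$ independent uniform dates $\mathbf t=(t_1,\dots,t_{k_0})$ from $J$, and put $O_k=(\phi_{t_1},\dots,\phi_{t_k})$. The chain rule for mutual information gives

$$\sum_{k=0}^{k_0-1}I(\iota;\phi_{t_{k+1}}\mid Y,\mathbf t,O_k)\le\log M.$$

Some term is therefore at most $N^{-\epsilon/2}$. For this $k$, Pinsker's inequality and the uniform distribution of $t_{k+1}$ give

$$\operatorname{av}_t\mathbb E\big|\mathbb E(\varphi_{t,u}\mid Y,\iota,O_k)-\mathbb E(\varphi_{t,u}\mid Y,O_k)\big|\le\omega,$$

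where conditioning on $t_1,\dots,t_k$ is understood.

For fixed dates, $O_k$ depends only on $\vartheta$ and takes at most $\exp(N^{1/2-\epsilon/3})$ values. By Step 1 with $\epsilon/3$, we may replace $\mathbb E(\varphi_{t,u}\mid Y,O_k)$ by $\mathbb E(\varphi_{t,u}\mid Y)$ at a cost $\omega$. Jensen's inequality then removes $O_k$ and the dates from the first conditional expectation. ∎

**Proposition 2.** *Under Condition (C.3), any criteria $\Lambda_1,\dots,\Lambda_M$ satisfy*

$$\mathbb E\max_i|\Lambda_i-\mathbb E(\Lambda_i\mid Y)|\le C\rho.$$

*Proof.* Let $\iota$ record the maximizing index and the sign of its deviation. It has $2M$ values, so Proposition 1 applies with $\epsilon/2$. Each $\ell_{it}(Y,\cdot)$ is a $C$-Lipschitz function of $\gamma_t$, and extends to such a function on $\mathbb R^q$. Conditioning on $(Y,\iota)$ bounds the required expectation by $C\operatorname{av}_t\mathbb EW_t$, where

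$$W_t=\sup_{f\ 1\text{-Lipschitz}}\big|\mathbb E\{f(\gamma_t)\mid Y,\iota\}-\mathbb E\{f(\gamma_t)\mid Y\}\big|.$$

Let $\check\gamma_t=\widehat\gamma_t(I)$ for an interval $I\ni t$ of length about $m_0$, and put

$$E_t=\|\gamma_t-\check\gamma_t\|\,1\{\|\gamma_t-\check\gamma_t\|>C_1b\}.$$

Lemma 1 and the Cauchy–Schwarz inequality give $\mathbb EE_t\le CbN^{-1/2}\le C\rho$.

In the supremum we may assume $f(\check\gamma_t)=0$. Multiply $f$ by a piecewise linear radial cutoff that equals one within distance $C_1b$ of $\check\gamma_t$ and zero beyond $2C_1b$. Extend the product with period $4C_1b$ in each coordinate. The result is $C$-Lipschitz and bounded by $Cb$.

Jackson's theorem (DeVore & Lorentz, 1993), applied in each coordinate, approximates such a function uniformly within $Cb/d$ by a trigonometric polynomial of degree $d$ in each coordinate. Take $d=\lfloor cn\rfloor$ with $c$ small. The error is then at most $C\rho$ and the coefficients are at most $Cb$. The frequencies lie in a fixed set $\mathcal U$ of at most $Cn^q$ vectors of norm at most $\kappa/\rho$. Outside the inner ball, the polynomial differs from $f(\gamma_t)$ by at most $CE_t$. Therefore

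$$\mathbb EW_t\le C\rho+C\,\mathbb EE_t+Cb\sum_{u\in\mathcal U}\mathbb E\big|\mathbb E(\varphi_{t,u}\mid Y,\iota)-\mathbb E(\varphi_{t,u}\mid Y)\big|.$$

By (B.1), the average of the last term is at most $Cbn^q\omega\le C\rho$. ∎

**Lemma 4.** *Let $d_Y$ be a pseudometric on $\Theta$, measurable in $Y$, with $d_Y(\vartheta,\vartheta')\le C_T\max_t\|\vartheta_t-\vartheta_t'\|$ for some nonrandom $C_T$. Let $B>0$. Suppose that $\mathbb E\,d_Y(\vartheta,\vartheta')\le B$ under every finitely supported prior, where $\vartheta'$ is drawn from the posterior. Then some nonrandomized estimator satisfies $\sup_{\vartheta\in\Theta}\mathbb E_\vartheta d_Y(\vartheta,\widetilde\vartheta)\le3B$.*

*Proof.* Let $\Theta_0\subset\Theta$ be finite. The risk vectors of randomized $\Theta_0$-valued estimators form a convex subset of $\mathbb R^{\Theta_0}$, and every prior has Bayes risk at most $B$. By the separating hyperplane theorem, some randomized estimator $\Gamma(\cdot\mid Y)$ has risk at most $1.1B$ throughout $\Theta_0$.

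Let $\widetilde\vartheta$ minimize $\int d_Y(\cdot,\vartheta')\,\Gamma(d\vartheta'\mid Y)$ over $\Theta_0$. By the triangle inequality, its risk on $\Theta_0$ is at most $2.2B$.

For fixed $T$, the law of $Y$ is uniformly continuous in total variation as a function of $(\vartheta_t)\in\mathcal K^T$. The risk functions of all estimators are therefore equicontinuous. Taking $\Theta_0$ to be a sufficiently fine net completes the proof. ∎

**Proof of Theorem 1.** Apply Lemma 4 to $d_Y(\vartheta,\vartheta')=\max_i|\Lambda_i(Y,\vartheta)-\Lambda_i(Y,\vartheta')|$. Proposition 2 and the triangle inequality give $B=C\rho$. ∎

**Proof of Corollary 1.** Apply Theorem 1 to the suitably scaled $\mathcal L_i$. Let $\widehat\imath$ minimize $\mathcal L_i$ evaluated at $\widetilde\vartheta$. Its excess loss is at most twice the largest evaluation error. ∎

**Proof of Theorem 2.** Put $\eta=(\rho/r)^{1/2}$ and $F_i^\sharp(x;\vartheta)=\eta^{-1}\int_0^\eta F_i(x+v;\vartheta)\,dv$. Since $F_i(x)\le F_i^\sharp(x)\le F_i(x+\eta)$,

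$$d_{\mathrm L}\big(F_i(\cdot;\vartheta),F_i(\cdot;\vartheta')\big)\le\eta+\sup_x|F_i^\sharp(x;\vartheta)-F_i^\sharp(x;\vartheta')|.$$

Fix a finitely supported prior. The posterior mean $\bar F_i$ of $F_i^\sharp$ is a continuous distribution function. Let $x_{ik}(Y)$ be its quantiles of order $k/\lceil N\rceil$, for $0<k<\lceil N\rceil$. By monotonicity,

$$\sup_x|F_i^\sharp(x)-\bar F_i(x)|\le N^{-1}+\max_k|F_i^\sharp(x_{ik})-\bar F_i(x_{ik})|.$$

Each $F_i^\sharp(x_{ik}(Y);\vartheta)$ is $C/(\eta r)$ times a criterion. Their number satisfies Condition (C.3) with $\epsilon/2$. Proposition 2 gives

$$\mathbb E\max_i\sup_x|F_i^\sharp(x)-\bar F_i(x)|\le N^{-1}+C\rho/(\eta r)\le C\delta^2.$$

The maximal Lévy distance is at most $Cr^{-1}\max_t\|\vartheta_t-\vartheta'_t\|$, so Lemma 4 applies and yields (3.2).

By Markov's inequality, all the Lévy distances are below $\delta$ with probability at least $1-C\delta$. On this event, $c_i(p;\vartheta)\le c_i(p+2\delta;\widetilde\vartheta)+\delta$ for $p\le1-2\delta$, and the same holds with $\vartheta$ and $\widetilde\vartheta$ exchanged. Hence

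$$c_i(1-\alpha;\vartheta)\le\widehat c_i\le c_i(1-\alpha+4\delta;\vartheta)+2\delta.\qquad∎$$

**Proof of Corollary 2.** With $r=c(Tl)^{-1/2}$ we have $(\rho/r)^{10}\asymp Tl^5/\log^6N$, so Condition (C.4) holds. ∎

# Appendix C: Proofs for Section 4

Set $\Sigma=I_K$, and set every coefficient except the first intercept $\theta$ to zero. Choose a smooth function $\psi$ that is supported on $[0,1]$ and nonzero almost everywhere there, with $|\psi|\le1$ and $\psi(1-x)=-\psi(x)$. Place $N_2=\lfloor|J|/m\rfloor$ consecutive blocks of $m$ dates in $J$, the $j$th starting just after date $t_j$. The value of $m$ is chosen below. Consider the paths

$$\theta_\zeta(\tau)=c_0(m/T)^2\sum_{j=1}^{N_2}\zeta_j\,\psi\Big(\frac{T\tau-t_j}{m}\Big),\qquad\zeta\in[-1,1]^{N_2}.$$

They belong to $\Theta$ for a small fixed $c_0\le1/4$. A sufficient statistic consists of independent variables $W_j\sim N(\mu\zeta_j,1)$, where

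$$c\,m^5/T^4\le\mu^2\le c_0^2m^5/T^4.$$

**Proof of Theorem 3.** Take $m=\lfloor m_0\rfloor$, so that $\mu^2\le n$ and $N_2\le N$. Fix $0<\eta<\min(\alpha,1-\alpha)/8$. Let $d=\lceil e^2n\rceil$ and $x_0=\eta/d$.

*Two priors.* Bernstein's inequality states that $|p'(x)|\le d(1-x^2)^{-1/2}\|p\|_\infty$ for polynomials of degree at most $d$ on $[-1,1]$ (DeVore & Lorentz, 1993). Hence $|p(x_0)-p(0)|\le2\eta\|p\|_\infty$. By the Hahn–Banach and Riesz theorems, there is a signed measure $\sigma$ on $[-1,1]$ with $\|\sigma\|\le2\eta$ and $\int p\,d\sigma=p(x_0)-p(0)$ for all such $p$. Its positive and negative parts have equal mass, which is at most $\eta$.

Add a unit mass at $0$ to $\sigma^+$ and a unit mass at $x_0$ to $\sigma^-$, and normalize. This gives probability measures $\nu_0$ and $\nu_1$ with the same first $d$ moments, and with $\nu_0\{0\}\ge1-\eta$ and $\nu_1\{x_0\}\ge1-\eta$. Under prior $k\in\{0,1\}$, draw the $\zeta_j$ independently from $\nu_k$.

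Let $f_0,f_1$ be the resulting densities of $W_j$, and let $\phi$ be the standard normal density. Then

$$\|f_0-f_1\|_1^2\le\int\frac{(f_0-f_1)^2}{\phi}=\sum_{k>d}\frac{\mu^{2k}}{k!}\Big\{\int x^kd(\nu_0-\nu_1)\Big\}^2\le4\sum_{k>d}e^{-k}\le CN^{-7}.$$

The two mixture laws of $Y$ are therefore at total variation distance $O(N^{-5/2})$.

Since $(m/T)^2x_0\asymp\rho$, the law of large numbers gives a $c_1>0$ such that, with probability tending to one:

- under prior 0, $\theta_t=0$ on a fraction at least $1-2\eta$ of $J$;
- under prior 1, $|\theta_t|\ge c_1\rho$ on a fraction at least $1-2\eta$ of $J$.

*Part (a).* On these events the criterion $\operatorname{av}_t\min(|\theta_t|,c_1\rho)$ is at most $c_1\rho/4$ under prior 0, and at least $3c_1\rho/4$ under prior 1. Under one of the priors, any statistic must then err by at least $c_1\rho/4$ with probability at least $1/2-o(1)$.

*Part (b).* The bandwidth condition implies $(Tl)^{-1/2}=o(\rho)$ and $bm/(Tl)=o(\rho)$. Consider the local linear normal equations of any candidate, divided by $Tl$. The following bounds hold uniformly in $t$ and $\zeta$.

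At least one half of the kernel's support lies in the sample. The Gram matrix is therefore within $o_p(1)$ of a matrix whose eigenvalues are bounded away from zero. The right side of the equations has standard deviation $O((Tl)^{-1/2})$. Its mean is $O(b^2)$ in the coordinates that involve lags.

In the other coordinates the mean is $O(bm/(Tl))$. Indeed, $\theta_t$ sums to zero over each block, and the local weights vary by $O(m/(Tl))$ within a block. At most two blocks are cut by the ends of the window.

Every candidate estimate is thus $o_p(\rho)$, and so is every convex combination of them. By Markov's inequality, $\widehat\theta_t=o(\rho)$ outside a fraction $o_p(1)$ of the dates. Hence $\widehat s_t\,c(1-\alpha/2;\vartheta)=o_p(\rho)$ under prior 0. Under prior 1, $\widehat s_t\,c(1-\alpha;\vartheta)\ge c_1\rho/2$ with probability tending to one.

The coverage assumption forces $\widehat s_t\widehat c\ge c_1\rho/2$ with probability tending to one under prior 1, and therefore also under prior 0. Since $\widehat s_t=o(\rho)$, the stated ratio diverges in probability under prior 0. It then does so along some sequence of paths from the support of that prior. ∎

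**Proof of Theorem 4.** We use the random coding bound of Shannon (1957) and the strong converse argument of Wolfowitz (1957). Take $m=\lfloor T^{4/5}\rfloor$ and $\zeta\in\{-1,1\}^{N_2}$. Then $N_2\sim N$ and $c\le\mu\le1/4$.

Let $\jmath(\zeta,Y)$ be the log likelihood ratio of $\zeta$ against the uniform mixture over all sign vectors. Under $\zeta$, it is a sum of $N_2$ independent and identically distributed terms with bounded variance. Their mean $\mathcal I$ does not depend on $\zeta$, and $c\le\mathcal I\le\mu^2/2\le1/32$. Put $z=C_*\sqrt N/3$. For large $C_*$, Chebyshev's inequality gives

$$\mathbb P_\zeta\{|\jmath(\zeta,Y)-N_2\mathcal I|>z/2\}\le1/100. \tag{C.1a}$$

*The library.* Draw $M=\lceil e^{2z}\rceil$ groups, each consisting of $M_1=\lceil e^{N_2\mathcal I-z}\rceil$ independent uniform sign vectors. Then $\log M\le C_*\sqrt N$. Procedure $i$ returns the path that maximizes the likelihood within group $i$. Let the true vector be chosen uniformly from all $MM_1$ vectors.

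An independent uniform vector $\zeta'$ satisfies $\mathbb Ee^{\jmath(\zeta',Y)}=1$. By (C.1a), Markov's inequality and a union bound, the procedure of the true group fails with average probability at most

$$1/100+(M_1-1)e^{-N_2\mathcal I+z/2}\le1/100+e^{-z/2}.$$

By Hoeffding's inequality, the probability that some two vectors differ in at most $N_2/4$ coordinates is at most $(MM_1)^2e^{-N_2/8}\to0$. We can therefore fix the vectors so that every pair differs in more than $N_2/4$ coordinates, and the procedure of the true group is exactly right with probability at least $19/20$.

*No rule identifies the truth.* On the event $\jmath(\zeta,Y)\le N_2\mathcal I+z/2$, change measure to the uniform mixture over all sign vectors. By (C.1a), any rule identifies the true vector with probability at most

$$\frac1{100}+\frac{e^{N_2\mathcal I+z/2}}{MM_1}\le\frac1{100}+e^{-z/2}\le\frac1{20}. \tag{C.1b}$$

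*Part (a).* For a small $c_2>0$, any two of the chosen paths differ by more than $c_2T^{-2/5}$ on more than one fifth of $J$. An estimator with mean absolute error below $c_2T^{-2/5}/10$ therefore identifies the truth. By (C.1b), the event in (a) has probability at least $9/10$ on average over the chosen paths, and hence under one of them.

*Part (b).* Suppose calibrated critical values exist. A procedure that is exactly right has oracle critical value zero. With probability at least $19/20-o(1)$, the smallest $\widehat c_i$ is then at most $\delta_T$, and the corresponding band covers at least four fifths of the dates. The centre of that band is one of the chosen paths, so it is the true path once $\delta_T<c_2$. This contradicts (C.1b). ∎
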